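# Aggregating Ranked Lists as Well as the Bayes Oracle: Monotone Likelihood Ratios with No Dominant List

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $J$ independent studies rank the same $n$ genes. Each gene has an unknown effect size, and each study ranks by a noisy score whose distribution is unknown and may differ between studies. We ask how much is lost relative to a Bayes oracle that sees the raw scores and knows all of their distributions.

We show that asymptotically nothing is lost, not even a constant factor. We assume that genes are independent, that each study has a monotone likelihood ratio in the effect size, and that no study carries more than a small share $\delta$ of the information. A single procedure, which uses only ranks and has no tuning parameters, then has Kendall loss at most $(1+\eta)$ times that of the oracle, plus $C(e^{-c/\delta}+Jn^{-1/12})$. Here $\eta>0$ is arbitrary and $c,C$ depend only on $\eta$. No parametric form, smoothness or separation is required. For identically distributed studies, a version of the procedure has loss ratio tending to one as $n\to\infty$ and then $J\to\infty$, uniformly over all monotone likelihood ratio models.

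The proof shows that two such models with nearly the same observable distribution give nearly the same posterior probability that one gene outranks another. The result is information-theoretic: we do not claim that the procedure is computationally efficient.

# Chapter 1. Introduction

## 1.1 Background

Gene expression studies run on different platforms can often be compared only through their rankings. The combined ranking decides which genes are followed up, so it should use all the information the studies contain. The best combination depends on the noise in each study, which is rarely known.

Huang [13] showed that the noise can be learned from the lists themselves. In that work each gene is either differentially expressed (DE) or not, and the lists are identically distributed. The PR-Ranker classifier calibrates each list against provisional labels obtained from the other lists. It attains the error exponent of the Bayes classifier as $n\to\infty$ and then $J\to\infty$.

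In practice effects vary in size, studies vary in quality, and the goal is an ordering. We treat this problem, and we match the Bayes loss itself rather than its exponent.

## 1.2 Challenges

With two classes, provisional labels become perfect as $J$ grows. With a continuum of effects they do not improve on the scale that matters. The loss comes from pairs of genes that all $J$ lists together can barely tell apart, and provisional labels for such pairs are wrong a constant fraction of the time. Without smoothness, the behavior of a list on this scale cannot be extrapolated from its behavior on coarser scales.

The benchmark also has no fixed form. Depending on the model, the Bayes loss may be of order $1$, $J^{-1/2}$ or $J^{-1}$, and the Bayes rule need not be a sum of scores.

# Chapter 2. Review of Existing Methods

## 2.1 Finitely Many Classes

The closest earlier work is [13]. Badgeley, Sealfon and Chikina [3] proposed a related iterative method. For categorical labels, Gao, Lu and Zhou [11] found the exact error exponent in the Dawid–Skene model and showed that plug-in rules attain it.

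## 2.2 Continuous Effects

Random utility models such as those of Thurstone and Plackett–Luce specify the noise parametrically [2]. Alovisetti, Mussi and Metelli [1] study ranking under an unknown log-concave noise distribution. Empirical Bayes ranking [12] learns the distribution of the effects within a specified noise family.

Ramsay [17] estimates item response curves by regressing on a provisional ranking. Douglas [7, 8] proves consistency and asymptotic identifiability for such models. For a permuted isotonic matrix, Flammarion, Mao and Rigollet [10] and Pilliat, Carpentier and Verzelen [16] obtain worst-case rates up to logarithmic factors, the latter in polynomial time.

Ignatiadis, Saha, Sun and Muralidharan [14] nearly match the Bayes risk with unknown noise by regressing one replicate on the others. They estimate a mean, for which a held-out replicate is an unbiased label.

## 2.3 Discussion

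A held-out list is not an unbiased label for the order of two genes. Our main task is to construct a label that is nearly unbiased. We know of no earlier result that attains the Bayes ranking loss with constant one when the noise is unknown and need not be smooth.

Several of our tools are borrowed. Estimating a nonsmooth function through an approximating polynomial is standard; see Cai and Low [4]. Agreement between independent views is used to bound error in co-training [5]. Le Cam [15] showed that a small fraction of additional observations carries little information.

# Chapter 3. Theoretical Analysis

## 3.1 General Setup of the Problem

Genes $i=1,\dots,n$, with $n\ge 3$, are independent. Gene $i$ has an effect $\theta_i$, which we express as a quantile, so that it is uniform on $(0,1)$. Given $\theta_i$, its scores $X_i^1,\dots,X_i^J$ are independent, and $X_i^j$ has Lebesgue density $\phi_j(\cdot\mid\theta_i)$. We observe only the ranking of the genes by $X^j$, for each $j$.

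**Assumption 3.1.1.** *For every $j$, all $x<x'$ and all $\theta<\theta'$,*
$$\phi_j(x\mid\theta)\,\phi_j(x'\mid\theta')\ge\phi_j(x'\mid\theta)\,\phi_j(x\mid\theta').$$

We call such a model *monotone*. Examples are all models $X^j=g_j(\theta)+\text{noise}_j$ with $g_j$ nondecreasing and log-concave noise, including Thurstone and Plackett–Luce. The densities may jump in $\theta$, have moving supports, or be constant in $\theta$. In particular, lists of pure noise are allowed.

For laws $P,Q$ with densities $p,q$, let $\Delta(P,Q)=\frac12\int (p-q)^2/(p+q)\in[0,1]$. Put
$$\Delta_j(\theta,\theta')=\Delta\big(\phi_j(\cdot\mid\theta),\phi_j(\cdot\mid\theta')\big),\qquad H=\sum_j\Delta_j .$$
The *dominance* of the model is
$$\delta=\sup_{\theta,\theta'}\ \frac{\max_j\Delta_j(\theta,\theta')}{1+H(\theta,\theta')}.$$
Identically distributed lists have $\delta\le1/J$. More generally, $\delta\le\kappa/J_0$ if for each pair of effects at least $J_0$ lists have $\Delta_j$ within a factor $\kappa$ of the largest. Those lists may change with the pair. Adding pure noise lists does not change $\delta$.

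The *Kendall loss* $\mathcal L$ of a procedure is the expected fraction of pairs of genes that it orders differently from their effects. Let $\mathcal L_{\rm Bayes}$ be the smallest Kendall loss among procedures that see all the raw scores and know the model.

## 3.2 Main Result

The procedure is defined in Section 3.5. It depends only on the observed rankings.

**Theorem 3.2.1.** *For every $\eta>0$ there are $c,C>0$ such that, for all $n$ and $J$ and every monotone model with dominance $\delta$, the procedure satisfies*
$$\mathcal L\le(1+\eta)\,\mathcal L_{\rm Bayes}+C\big(e^{-c/\delta}+Jn^{-1/12}\big).$$
*Hence $\mathcal L/\mathcal L_{\rm Bayes}\to1$ along any sequence of monotone models with $\delta\log(1/\mathcal L_{\rm Bayes})\to0$ and $Jn^{-1/12}=o(\mathcal L_{\rm Bayes})$.*

For identically distributed lists, Assumption 3.1.1 is the only condition needed on the densities.

**Theorem 3.2.2.** *Consider monotone models with $\phi_1=\dots=\phi_J$, and let the procedure fit only such models. For every $\eta>0$ there are $J_0,C$ such that $\mathcal L\le(1+\eta)\mathcal L_{\rm Bayes}+CJn^{-1/12}$ whenever $J\ge J_0$. In particular,*
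$$\lim_{J\to\infty}\ \sup_{\phi_1}\ \limsup_{n\to\infty}\ \frac{\mathcal L}{\mathcal L_{\rm Bayes}}=1 .$$

The fitted model can also be used to select DE genes. Fix $d\in(0,1)$ and call a gene DE if $\theta>1-d$. Let $e(U)$ be the Bayes misclassification probability based on the raw scores in a set $U$ of lists.

**Theorem 3.2.3.** *For $J\ge3$ and every monotone model, whatever its dominance, the classifier of Section 3.5 misclassifies a gene with probability at most*
$$81J^2\max_{|U|=J-2}e(U)+CJ^3n^{-1/12},$$
*where $C$ is an absolute constant.*

For two classes with a monotone likelihood ratio and identically distributed lists, this gives the optimal exponent found in [13]. The bound also covers unequal lists, arbitrary effect sizes and finite $n$.

## 3.3 Motivation

Take two genes with effects $\theta,\theta'$ and scores $X,X'$. For nondecreasing functions $f_j$, the differences $\xi_j=f_j(X'^j)-f_j(X^j)$ have means with the sign of $\theta'-\theta$. Let $a$ be the sum of these means. The sign of $a$ would be a perfect label, whereas the sign of $\sum_j\xi_j$ is a noisy one.

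If no list dominates, the sum of the products $\xi_{j_1}\cdots\xi_{j_k}$ over distinct lists has mean close to $a^k$. We can therefore estimate a polynomial approximation of $\operatorname{sign}(a)$ with little bias. The resulting label has large variance, but this is averaged out over genes. We will construct one label that works in two competing models at once, which forces their posteriors to agree.

## 3.4 Notations

Throughout, $(\theta,X)$ and $(\theta',X')$ are two independent genes, and
$$s=\operatorname{sign}(\theta'-\theta),\qquad \mu(X,X')=\mathbb E[s\mid X,X'],\qquad r=\tfrac12\mathbb E(1-|\mu|).$$
Thus $r$ is the Bayes error for one comparison, and $r\le\mathcal L_{\rm Bayes}$. From now on $C$ denotes an absolute constant and $C_\eta$ a constant depending only on $\eta$.

Let $b(P,Q)=-\log\int\sqrt{pq}$. For a set $U$ of lists, $H_U(\theta,\theta')$ and $B_U(\theta,\theta')$ are the sums of $\Delta$ and of $b$ over the lists in $U$. We omit $U$ when it contains all lists.

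We use the standard facts that $\sqrt\Delta$ is a metric, that $\|P-Q\|_1\le2\sqrt\Delta$, and that $1-e^{-b}\le\Delta\le2(1-e^{-b})$. Hence $\sqrt{H_U}$ satisfies the triangle inequality, $\|P-Q\|_1\le 2\sqrt{2b}$, and
$$H_U\le2B_U,\qquad B\le2H\ \text{ if }\max_j\Delta_j\le\tfrac12. \tag{3.1}$$
For $|f|\le1$, the Cauchy–Schwarz inequality applied to $f$ and to $f^2$ gives
$$|Qf-Pf|\le\sqrt{2\Delta\,(Pf^2+Qf^2)},\qquad Qf^2\le3Pf^2+2\Delta. \tag{3.2}$$
Revealing the unordered pair $\{\theta,\theta'\}$ and using $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ gives
$$r\ge\tfrac14\,\mathbb E\,e^{-4B(\theta,\theta')}. \tag{3.3}$$
Finally, if $P,Q$ are finite measures for a pair $(Z,Y)$ with $|Z|\le W$, the triangle inequality gives
$$\int\big|\mathbb E_P[Z\mid Y]-\mathbb E_Q[Z\mid Y]\big|\,dP\le2W\|P-Q\|_1. \tag{3.4}$$
Conditional expectations on null events are set to zero.

## 3.5 Proposed Procedure

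Let $m=\lceil n^{1/3}\rceil$. Given a monotone model, cut each list's score into $m$ intervals of equal marginal probability. This defines the *binned model*, which is monotone on the alphabet $[m]$. We mark its quantities with a bar, and write $Q$ for the law of a gene's bins on $[m]^J$.

For each pair of genes $i<i'$, carry out Steps 1–3.

**Step 1.** From the relative rankings of the other $n-2$ genes, compute the estimate $\widehat Q$ of Lemma 3.6.2.

**Step 2.** Among monotone models whose binned law is within $Jn^{-1/12}$ of $\widehat Q$ in $\ell_1$, choose one whose dominance is within $1/n$ of the infimum. If there is none, choose any model.

**Step 3.** Assign bins to $i$ and $i'$ from their positions among the other genes. Let $\widehat\mu_{ii'}$ be the chosen model's $\bar\mu$ at these bins.

**Step 4.** Output a ranking $\pi$ that maximizes $\sum_{i<i'}\widehat\mu_{ii'}\operatorname{sign}(\pi(i')-\pi(i))$.

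To classify gene $i$, use the model fitted without $i$ and one other gene. Call $i$ DE if the posterior probability of $\theta>1-d$, given its bins, exceeds $1/2$.

## 3.6 Proof of Theorems 3.2.1 and 3.2.2

### Proof Outline

Part I shows that binning loses little and that the binned law can be estimated from ranks. Part II shows that the binned law nearly determines the posterior comparison $\bar\mu$. Part III combines the two.

### Part I: Reduction to a Finite Alphabet

The next two lemmas are proved in Appendix A.

**Lemma 3.6.1.** *In every monotone model, $\bar\Delta_j\le\Delta_j$. Moreover, each of $\mathbb E(\mu-\bar\mu)^2$, $\mathbb E(H-\bar H)$ and $\bar e(U)-e(U)$ is at most $CJ/\sqrt m$.*

**Lemma 3.6.2.** *There is a rank-based estimate $\widehat Q$ with the following property in every monotone model. Except with probability $CJn^{-1/12}$, we have $\|\widehat Q-Q\|_1\le Jn^{-1/12}$ and the two held-out genes are assigned their true bins.*

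### Part II: Stability of the Posterior

Call a pair $(\theta,\theta')$ *$\delta$-dominated* if $\max_j\Delta_j>\delta(1+H)$.

**Proposition 3.6.3.** *For every $\eta>0$ there are $c_\eta,C_\eta>0$ with the following property. Take two monotone models on $[m]^J$, with laws $Q_1,Q_2$. Suppose that in each model a random pair is $\delta$-dominated with probability at most $\beta_0$. Then*
$$\mathbb E_1|\mu_1-\mu_2|\le\eta\, r_1+C_\eta\big(\beta_0+e^{-c_\eta/\delta}+\|Q_1-Q_2\|_1\big).$$
*If each model has identically distributed lists and $J\ge J_0(\eta)$, the terms $\beta_0$ and $e^{-c_\eta/\delta}$ may be omitted.*

The constants do not depend on $J$ or $m$.

Call a model on $[m]^J$ *simple* if its probabilities are positive step functions of $\theta$. In a simple monotone model,
$$B_U(\theta,\theta'')\ge B_U(\theta,\theta')+B_U(\theta',\theta'')\qquad(\theta<\theta'<\theta''). \tag{3.5}$$
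To see this for one list, write $\int\sqrt{pp''}$ as the expectation under $p'$ of $\sqrt{p/p'}\sqrt{p''/p'}$. The first factor is nonincreasing and the second is nondecreasing, so their covariance is at most zero.

Our first tool places a gene on a scale measured in units of information.

**Lemma 3.6.4.** *Take a simple monotone model and a set $U$ of lists. There are a nondecreasing step function $\psi(\theta)$, whose distinct values differ by at least $1$, and a nondecreasing statistic $\widehat\psi(X^U)$ with the following properties. Put*
$$D=|\psi(\theta)-\psi(\theta')|,\quad Z=|\widehat\psi(X)-\psi(\theta)|+|\widehat\psi(X')-\psi(\theta')|,\quad\sigma=\mathbb P(D=0).$$
*Then*
$$B_U\ge(D-1)/2,\qquad H_U\le8(1+D)^2, \tag{3.6}$$
*and for all $x,y\ge0$,*
$$\mathbb P(D\le Z+x,\ Z\ge y)\le C(1+x+y)e^{-y/4}\sigma. \tag{3.7}$$

*Proof.* Going from left to right, group the steps into maximal intervals, called *cells*, whose first and last steps satisfy $B_U\le1$. The first steps of consecutive cells then satisfy $B_U>1$. Let $g_l$ be the value of $B_U$ between the last step of cell $l$ and the first step of cell $l+1$. Give $\psi$ the value $\psi_l$ on cell $l$, where $\psi_1=0$ and $\psi_{l+1}=\psi_l+1+g_l$.

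For points in cells $l<l'$, (3.5) bounds $B_U$ below by both $l'-l-1$ and $g_l+\dots+g_{l'-1}$. Averaging the two gives the first part of (3.6). The second part follows from (3.1), the triangle inequality, and $1+\sqrt g\le2(1+g)$.

Let $\widehat\theta$ be the smallest maximizer of the likelihood over the first and last steps of all cells, and put $\widehat\psi=\psi(\widehat\theta)$. By monotone likelihood ratios this is nondecreasing in the data. For $\theta$ in cell $l$, the probability that $\widehat\psi\ge\psi_l+t$ is therefore largest when $\theta$ lies in the last step of the cell. There, a competitor $z$ has at least the same likelihood with probability at most $e^{-B_U(\theta,z)}$.

Summing over $z$ with (3.6) bounds the upper tail by $Ce^{-t/2}$. The lower tail is symmetric. Thus $\mathbb P(Z\ge t\mid\theta,\theta')\le Ce^{-t/4}$.

For an integer $h\ge0$, the relation $\psi_{l'}-\psi_l\in[h,h+1)$ matches each $l$ with at most one $l'$, and conversely. Since $\sigma$ is the sum of the squared cell lengths, Cauchy–Schwarz gives $\mathbb P(D\in[h,h+1))\le2\sigma$. The left side of (3.7) is therefore at most $C\sigma\sum_{h\ge0}e^{-\max(y,h-x)/4}$, which gives the claim. ∎

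Our second tool is the nearly unbiased label. Let $F_\gamma(x)$ be $x/\gamma$ clipped to $[-1,1]$.

**Lemma 3.6.5.** *For $\gamma,\kappa>0$ there are $W\ge1$, $\delta_1>0$ and a function $w$ of finite sequences, with $|w|\le W$, such that the following holds. Let $\xi_j\in[-1,1]$ be independent. Suppose that their means $a_j$ are all nonnegative or all nonpositive, and that $\max_j|a_j|\le\sqrt{\delta_1}$. With $a=\sum a_j$ and $v=\sum\mathbb E\xi_j^2$,*
$$|\mathbb E\,w(\xi)-F_\gamma(a)|\le\kappa\, e^{|a|+v}.$$

*Proof.* By Theorem A.2.1 there is a polynomial $p(x)=\sum_kp_kx^k$ with $|p(x)-F_\gamma(x)|\le\frac\kappa3e^{|x|}$ on $\mathbb R$. Let $S_k$ be the sum of $\xi_{j_1}\cdots\xi_{j_k}$ over ordered tuples of distinct indices, and put $w_0=\sum_kp_kS_k$. Because the $a_j$ have a common sign,
$$|\mathbb ES_k-a^k|\le\binom k2\sqrt{\delta_1}\,|a|^{k-1},\qquad \mathbb ES_k^2\le\sum_{l=0}^k\binom kl^2l!\,v^l|a|^{2k-2l}.$$
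The first bound counts tuples with a repeated index. The second groups pairs of tuples by their number $l$ of common indices.

Hence $|\mathbb Ew_0-p(a)|\le K\sqrt{\delta_1}e^{|a|}$ and $\mathbb Ew_0^2\le Ke^{|a|+v}$, where $K$ depends only on $p$. Let $w$ be $w_0$ clipped to $[-W,W]$, so that $\mathbb E|w-w_0|\le\mathbb Ew_0^2/W$. It remains to choose $W$ and $\delta_1$ with $K/W\le\kappa/3$ and $K\sqrt{\delta_1}\le\kappa/3$. ∎

*Proof of Proposition 3.6.3.*

We may assume that both models are simple. Indeed, freeze each kernel on $N$ equal intervals of $\theta$, and pass each list through the stochastic matrix with entries proportional to $N^{-|x-y|}$. This preserves monotone likelihood ratios. As $N\to\infty$ the kernels converge for almost every $\theta$, since their distribution functions are monotone in $\theta$. Almost every pair that was not $\delta$-dominated is eventually not $2\delta$-dominated. The inequality then passes to the limit by (3.4).

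We may also assume that $\eta$ is small. We may assume that $\delta$ is below any given threshold depending on $\eta$, since otherwise the claim follows by enlarging $C_\eta$. Write $\tau=\|Q_1-Q_2\|_1$ and $\rho=\eta^2$.

**Step 1: Splitting the lists.** Given a partition of the lists into $U$ and $U'$, call a pair *good* if it is not $\delta$-dominated and either $H<\rho$ or $\min(H_U,H_{U'})\ge H/4$.

Choose the partition by fair coins. An undominated pair with $H\ge\rho$ has $\max_j\Delta_j\le2\delta H/\rho$. By Hoeffding's inequality it fails to be good with probability at most $2e^{-\rho/(16\delta)}$. We can therefore fix a partition for which, in both models,
$$\mathbb P(\text{pair not good})\le\beta:=2\beta_0+4e^{-\rho/(16\delta)}.$$
For identically distributed lists, take $|U|=\lfloor J/2\rfloor$ and $\delta=1/J$. Every pair is then good, and we put $\beta=0$.

Call a quantity *negligible* if it is at most $C\eta(r_1+r_2)+C_\eta(\beta+\tau)$. By (3.1), a good pair satisfies
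$$B\le2H\quad\text{or}\quad1+H>1/(2\delta). \tag{3.8}$$

**Step 2: Distant pairs.** In model $k\in\{1,2\}$, apply Lemma 3.6.4 to $U$ and to $U'$. Write $\psi,\widehat\psi,D,Z,\sigma$ for the objects belonging to $U$, and add a star for those belonging to $U'$.

A good pair with $D=0$ or $D^*=0$ has $H\le32$ by (3.6), and so $B\le64$ by (3.8). Then (3.3) gives
$$\sigma,\ \sigma^*\le Cr_k+\beta .$$

For a large constant $L$, define
$$\mathcal C_k=\{|\widehat\psi(X')-\widehat\psi(X)|\le L\},\qquad \widehat s_k=\operatorname{sign}\big(\widehat\psi(X')-\widehat\psi(X)\big),$$
and define $\widehat s_k^{\,*}$ in the same way from $\widehat\psi^*$.

On $\mathcal C_k^c$, if $\widehat s_k\ne s$ or $D\le L/2$, then $Z\ge\max(D,L/2)$. If instead $D>L/2$ and the pair is good, then (3.6) and (3.8) give $H\ge(L-2)/8$ for small $\delta$. In that case $D^*\ge\sqrt{L-2}/16-1$, and $\widehat s_k^{\,*}\neq s$ implies $Z^*\ge D^*$. By (3.7) we can fix $L=L(\eta)$ so that
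$$\mathbb P_k(\mathcal C_k^c,\ \widehat s_k\ne\widehat s_k^{\,*})\ \text{ is negligible.}$$
This event depends only on the data, so its probability is negligible in the other model too.

In either model, $\widehat s_k^{\,*}$ is independent of the lists in $U$ given $(\theta,\theta')$. By monotonicity it equals $-s$ with conditional probability at most $1/2$. Hence, for $k,l\in\{1,2\}$,
$$\mathbb E_l\big[1_{\mathcal C_k^c}|\mu_l-\widehat s_k|\big]=2\,\mathbb P_l(\mathcal C_k^c,\ \widehat s_k=-s)\le4\,\mathbb P_l(\mathcal C_k^c,\ \widehat s_k\ne\widehat s_k^{\,*}).$$
Put $\mathcal C=\mathcal C_1\cap\mathcal C_2$. We conclude that
$$\mathbb E_1\big[1_{\mathcal C^c}|\mu_1-\mu_2|\big]\ \text{ is negligible.} \tag{3.9}$$
Also $\mathbb P_k(\mathcal C)\le CL\sigma$ by (3.7). With $\zeta=\eta/L$, the quantity $\zeta\,\mathbb P_k(\mathcal C)$ is therefore negligible.

**Step 3: Locating close pairs.** Work in model $k$, with the cells of $\psi$. The *core* of a cell is the set of its points with $B\le64$ from its midpoint.

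By (3.5), a point outside the core has $B>64$ from every point in the opposite half of the cell. None of these pairs is good. If $\lambda_l$ is the length of cell $l$ outside its core, it follows that $\sum_l\lambda_l^2\le2\beta$. The matching argument of Lemma 3.6.4 now gives
$$\mathbb P_k(D\le x,\ \theta\text{ or }\theta'\text{ is outside its core})\le C(1+x)\sqrt{\beta\sigma}.$$

Let $\mathcal E_k$ be the event that $\mathcal C$ holds, $Z\le\Lambda$, the pair is good, and both effects lie in cores. Use (3.7), the last display with $x=L+\Lambda$, and the inequality $2\sqrt{\beta\sigma}\le t\sigma+\beta/t$ for small $t$. They allow us to fix $\Lambda=\Lambda(\eta)$ so that $\mathbb P_k(\mathcal C\setminus\mathcal E_k)$ is negligible. On $\mathcal E_k$,
$$H\le\Lambda_1:=32(1+L+\Lambda)^2 .$$

Fix $\alpha\le\zeta^2$ that is also at most a sufficiently small multiple of $\rho^2/\Lambda_1$. In each core, choose a maximal set of points with pairwise $B>\alpha$. By (3.5) it has at most $128/\alpha+2$ points.

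Let $Y$ denote both genes' data in $U$. Let $T_k(Y)$ consist of the chosen points in all cells with $|\psi_l-\widehat\psi(X)|\le L+\Lambda$. Then $1\le|T_k|\le M$ for some $M=M(\eta)$. On $\mathcal E_k$ we can select $t,t'\in T_k$, as functions of $(\theta,\theta',Y)$, with
$$B(\theta,t)\le\alpha,\qquad B(\theta',t')\le\alpha. \tag{3.10}$$
Off $\mathcal E_k$, let $t=t'=\min T_k$.

**Step 4: Reserving a few lists.** Put each list of $U'$ into a set $V$ independently with probability $\varepsilon$. Choose $\varepsilon\le1/20$ with $2\varepsilon\log(2M^2)\le\zeta^2$. Let $\mathcal F$ be generated by $V$ and both genes' data outside $V$. From now on, expectations include $V$. We claim that
$$\mathbb E_k\big[1_{\mathcal C}\,|\mu_k-\mathbb E_k[s\mid\mathcal F]|\big]\ \text{ is negligible.} \tag{3.11}$$

Generate the data in $U'$ from $(t,t')$ instead of $(\theta,\theta')$. By (3.10), the joint law of $s$ and the data, restricted to $\mathcal C$, changes in $\ell_1$ by at most
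$$C\sqrt\alpha\,\mathbb P_k(\mathcal C)+2\,\mathbb P_k(\mathcal C\setminus\mathcal E_k).$$
This is negligible. By (3.4) it suffices to prove (3.11) for the modified data.

Condition on $Y$, which determines $\mathcal C$. The variable $\Xi=(t,t',s)$ takes at most $2M^2$ values. Given $\Xi$, the pairs $A_j=(X^j,X'^j)$, $j\in U'$, are independent. So, for $j\notin S$, the mutual information $I(\Xi;A_j\mid A_S)$ decreases as $S$ grows. The chain rule gives, for fixed $V$,
$$I(\Xi;A_{U'\setminus V})\ge\sum_{j\in U'\setminus V}I(\Xi;A_j\mid A_l:\ l\in U',\ l<j).$$
The right side has mean $(1-\varepsilon)I(\Xi;A_{U'})$ over $V$. Hence $I(\Xi;A_V\mid A_{U'\setminus V})$ has mean at most $\varepsilon\log(2M^2)$. By Pinsker's inequality, the two posterior means of $s$ differ by at most $\zeta$ on average. This proves (3.11).

**Step 5: One label for both models.** For each $k$ and each pair $t_-<t_+$ in $T_k(Y)$, form a *candidate* $e$. It consists of the nondecreasing functions
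$$f_{e,j}=\frac{\phi_j(\cdot\mid t_+)-\phi_j(\cdot\mid t_-)}{\phi_j(\cdot\mid t_+)+\phi_j(\cdot\mid t_-)},\qquad j\in U',$$
computed in model $k$. The two models together give at most $M^2$ candidates. Put $\xi_{e,j}=\frac12\big(f_{e,j}(X'^j)-f_{e,j}(X^j)\big)$.

For a constant $G$ chosen below, *retain* $e$ if
$$\Big|\sum_{j\in U'\setminus V}\xi_{e,j}\Big|\le G\quad\text{and}\quad\sum_{j\in U'\setminus V}\xi_{e,j}^2\le G .$$
For $j\in V$ let $\xi_j=M^{-2}\sum_{e\text{ retained}}\xi_{e,j}$. These are functions of $V$ and the data alone. We analyze them in model $k$.

Let $a_{e,j}$ and $v_{e,j}$ be the first and second moments of $\xi_{e,j}$ given $(\theta,\theta',Y)$. Whichever model supplied $e$, monotonicity gives $0\le s\,a_{e,j}\le\sqrt{\Delta_j}$. Given $(\theta,\theta',\mathcal F)$, the $\xi_j$ with $j\in V$ are independent. Let $a$ and $v$ be the sums of their conditional first and second moments.

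*(a) Retention controls the tails.* Put $x_j=|a_{e,j}|+v_{e,j}\in[0,2]$. For $|z|\le1$,
$$1-(z+z^2)/4\ge\exp(-z/4-z^2/2).$$
Apply this with $z=s\,\xi_{e,j}$, multiply over $j\in U'\setminus V$, and use Markov's inequality. Given $(\theta,\theta',Y,V)$, candidate $e$ is retained with probability at most
$$e^G\exp\Big(-\tfrac14\sum_{j\in U'\setminus V}x_j\Big).$$
Next, $\varepsilon e^{x}+(1-\varepsilon)e^{-x/4}\le1$ on $[0,2]$, by convexity and a check at the endpoints. Averaging over $V$ gives
$$\mathbb E_k\Big[1_{\{e\text{ retained}\}}\exp\Big(\sum_{j\in V}x_j\Big)\,\Big|\,\theta,\theta',Y\Big]\le e^G .$$
By convexity, $|a|+v$ is at most the largest value of $\sum_{j\in V}x_j$ over retained candidates. It is zero if none is retained. Therefore
$$\mathbb E_k\big[e^{|a|+v}\mid\theta,\theta',Y\big]\le\Gamma:=1+M^2e^G. \tag{3.12}$$

*(b) Separated pairs are resolved.* Fix $(\theta,\theta',Y)$ in $\mathcal E_k$ with $H\ge\rho$. Since the pair is good, (3.10) and the triangle inequality give
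$$\rho/16\le H_{U'}(t,t')\le C\Lambda_1 .$$
Let $e$ be the candidate formed from $\{t,t'\}$ in model $k$.

If the effects were $(t,t')$, the sum $\sum_{j\in U'}\xi_{e,j}$ would have mean $\pm H_{U'}(t,t')$. The second moments of the $f_{e,j}$, summed over lists and both genes, would total $2H_{U'}(t,t')$. We pass to $(\theta,\theta')$ using (3.2), (3.10) and Cauchy–Schwarz. The second moments remain at most $C\Lambda_1$, and the mean moves by at most $C\sqrt{\alpha\Lambda_1}$. By the choice of $\alpha$,
$$\rho/32\le\sum_{j\in U'}|a_{e,j}|\le C\Lambda_1,\qquad\sum_{j\in U'}v_{e,j}\le C\Lambda_1 .$$

By Markov's inequality we can fix $G=G(\eta)$ so that $e$ is retained with probability at least $1-\zeta$. Also $|a_{e,j}|\le\sqrt{\delta(1+\Lambda_1)}$. For small $\delta$, Chebyshev's inequality then gives $\sum_{j\in V}|a_{e,j}|\ge\varepsilon\rho/64$ with probability at least $1-\zeta$.

All other candidates contribute to $a$ with the same sign. With $\gamma=\varepsilon\rho/(64M^2)$, it follows that
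$$\mathbb P_k\big(\mathcal C,\ H\ge\rho,\ F_\gamma(a)\ne s\big)\ \text{ is negligible.} \tag{3.13}$$

*(c) Near ties cancel.* Hold $V$ and the data outside $V$ fixed. The quantity $(F_\gamma(a)-s)1_{\{H<\rho\}}$ is bounded and changes sign when $\theta$ and $\theta'$ are exchanged. When $H<\rho$, (3.1) gives $B\le2\rho$, so this exchange alters the law of the data by at most $C\sqrt\rho$ in $\ell_1$. Pairing $(\theta,\theta')$ with $(\theta',\theta)$ and using (3.3),
$$\mathbb E_k\Big|\mathbb E_k\big[(F_\gamma(a)-s)1_{\{H<\rho\}}\mid\mathcal F\big]\Big|\le C\sqrt\rho\;\mathbb P_k(H<\rho)\le C\eta\, r_k. \tag{3.14}$$

*(d) The label.* Take $w,W,\delta_1$ from Lemma 3.6.5 with this $\gamma$ and with $\kappa=\zeta/\Gamma$. Apply $w$ to $(\xi_j)_{j\in V}$. By (3.12),
$$\mathbb E_k\Big[1_{\mathcal C}\big|\mathbb E_k[w\mid\theta,\theta',\mathcal F]-F_\gamma(a)\big|\Big]\le\zeta\,\mathbb P_k(\mathcal C)+2W\,\mathbb P_k\big(\mathcal C,\ \max_j\Delta_j>\delta_1\big).$$

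A good pair with $\max_j\Delta_j>\delta_1$ has $1+H>\delta_1/\delta$. By (3.6), this forces $D$ to exceed a bound that tends to infinity as $\delta\to0$. On $\mathcal C$ we have $Z\ge D-L$. The constants $W,\delta_1,L$ are already fixed, so (3.7) makes the last term negligible once $\delta$ is small enough.

Combining this with (3.11), (3.13) and (3.14), we find for $k=1,2$ that
$$\mathbb E_k\big[1_{\mathcal C}\,|\mathbb E_k[w\mid\mathcal F]-\mu_k|\big]\ \text{ is negligible.} \tag{3.15}$$

**Step 6: Comparing the models.** The label $w$ is the same bounded function of $V$ and the data in both models. By (3.4), $\mathbb E_1[w\mid\mathcal F]$ and $\mathbb E_2[w\mid\mathcal F]$ differ in mean by at most $CW\tau$. Replacing the outer expectation $\mathbb E_2$ by $\mathbb E_1$ in (3.15) also costs at most $CW\tau$. Together with (3.9), this gives
$$\mathbb E_1|\mu_1-\mu_2|\le C\eta(r_1+r_2)+C_\eta(\beta+\tau).$$
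The definition of $r$ gives $r_2\le r_1+\mathbb E_1|\mu_1-\mu_2|+\tau$. Substitute this, move the resulting multiple of $\mathbb E_1|\mu_1-\mu_2|$ to the left, and rescale $\eta$. ∎

### Part III: Proof of the Main Result

*Proof of Theorem 3.2.1.* Fix a pair of genes and condition on the others. Suppose that $\|\widehat Q-Q\|_1\le Jn^{-1/12}$. The true model is then eligible in Step 2 of the procedure. So both the true and the fitted model have dominance at most $\delta'=\delta+1/n$, and their binned laws are within $2Jn^{-1/12}$.

In either model, a pair with $H-\bar H\le1$ satisfies
$$\bar\Delta_j\le\Delta_j\le\delta'(1+H)\le2\delta'(1+\bar H).$$
By Lemma 3.6.1 and Markov's inequality, a pair is $2\delta'$-dominated in the binned model with probability at most $CJn^{-1/6}$.

Apply Proposition 3.6.3 to the two binned models. The held-out genes are independent of the fitted model. Lemma 3.6.1 gives $\mathbb E|\mu-\bar\mu|\le CJn^{-1/12}$, and hence $\bar r\le r+CJn^{-1/12}$. We also have $e^{-c/\delta'}\le e^{-c/(2\delta)}+e^{-cn/2}$. Adding the failure probability from Lemma 3.6.2 and adjusting the constants, we obtain
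$$\mathbb E\big|\widehat\mu_{ii'}-\mu(X_i,X_{i'})\big|\le\eta\, r+C_\eta\big(e^{-c_\eta/\delta}+Jn^{-1/12}\big). \tag{3.16}$$

Given all raw scores, the expected loss of a ranking $\pi$ is the average over pairs of
$$\tfrac12\big(1-\mu(X_i,X_{i'})\operatorname{sign}(\pi(i')-\pi(i))\big).$$
The oracle minimizes this average. Our procedure minimizes it with $\widehat\mu$ in place of $\mu$. Thus $\mathcal L-\mathcal L_{\rm Bayes}$ is at most the average of the left side of (3.16) over pairs. Since $r\le\mathcal L_{\rm Bayes}$, the theorem follows. ∎

*Proof of Theorem 3.2.2.* Repeat the argument using the last sentence of Proposition 3.6.3. For the limit we need $r>0$, since $r$ does not depend on $n$. The posterior of $\theta$ has no atoms. So, for some rational $q$, it charges both sides of $q$ with positive probability. When this happens for both genes, $|\mu|<1$. ∎

## 3.7 Proof of Theorem 3.2.3

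Let $S=1_{\{\theta>1-d\}}$. Let $\chi$ be a nondecreasing $\{0,1\}$-valued function of the lists in $U$, and let $\chi_j$ be any $\{0,1\}$-valued function of the lists in $U\setminus\{j\}$. We claim that in every monotone model
$$\mathbb P(\chi\ne S)\le|\mathbb E\chi-d|+4\sum_{j\in U}\mathbb P(\chi\ne\chi_j). \tag{3.17}$$

The function $p(\theta)=\mathbb E[\chi\mid\theta]$ is nondecreasing, so $S'=1_{\{p>1/2\}}$ is the indicator of an upper interval. Hence
$$\mathbb P(S\ne S')=|\mathbb ES'-d|\le|\mathbb E\chi-d|+\mathbb P(\chi\ne S').$$
Moreover $\mathbb P(\chi\ne S')=\mathbb E\min(p,1-p)\le2\,\mathbb E\operatorname{Var}(\chi\mid\theta)$. The Efron–Stein inequality [9] gives $\operatorname{Var}(\chi\mid\theta)\le\sum_j\mathbb E[(\chi-\chi_j)^2\mid\theta]$. This proves (3.17).

Now take two binned monotone models whose laws are within $\tau$ in $\ell_1$. Let $\chi$ and $\chi_j$ be the Bayes rules of model $k$ on $U$ and $U\setminus\{j\}$, extended monotonically off the support. The right side of (3.17) depends only on the law of the data. Evaluating it in model $k$ shows that the error of $\chi$ in the *other* model is at most
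$$9J\max_{j\in U}\bar e_k(U\setminus\{j\})+5J\tau .$$

First apply this with $k$ the true model and $|U|=J-1$. That bounds the Bayes errors of the fitted model with one list removed. Then apply it with $k$ the fitted model and $|U|=J$. The fitted Bayes rule has true error at most
$$81J^2\max_{|U|=J-2}\bar e(U)+50J^2\tau .$$
Its values off the fitted support affect this by at most $\tau$. Lemmas 3.6.1 and 3.6.2, with $\tau=2Jn^{-1/12}$, complete the proof. ∎

## 3.8 Sub-optimality of Borda and the Role of Dominance

**Borda can lose an unbounded factor.** Let each score be $\theta$ plus independent uniform noise on $(0,1)$. Sorting genes by their smallest raw score shows that $\mathcal L_{\rm Bayes}\le2/(J+1)$.

As $n\to\infty$, Borda compares two genes by the sign of $\sum_j(F(X'^j)-F(X^j))$, where $F$ is the marginal distribution function. The summands are bounded, their variance is bounded below, and their mean is at most $|\theta-\theta'|$ in absolute value. For large $J$, the Berry–Esseen theorem shows that pairs with $|\theta-\theta'|\le J^{-1/2}$ are misordered with probability bounded below. Borda's limiting loss is thus at least of order $J^{-1/2}$. Theorem 3.2.2 gives $O(1/J)$ from the same ranks.

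**Some condition on dominance is necessary.** Let one list equal $\theta$ plus vanishingly small uniform noise, and let the others be pure noise. The Bayes loss tends to zero with that noise. The observed rankings, however, are independent uniform permutations, whichever list is the good one.

Let $s_j\in\{\pm1\}$ be the order of a given pair in list $j$. Any rank-based decision $\widehat s$ satisfies
$$\frac1J\sum_j\mathbb E[\widehat s\,s_j]\le\mathbb E\Big|\frac1J\sum_js_j\Big|\le J^{-1/2}.$$
So, for some choice of the good list, its Kendall loss is at least $\frac12(1-J^{-1/2})-o(1)$.

# Chapter 4. Conclusion

With monotone likelihood ratios, no dominant list and enough genes, the rankings contain all that is needed to combine them optimally. Under the growth conditions of Theorem 3.2.1, knowing the noise distributions and seeing the raw scores improves the Kendall loss only by a factor tending to one. By (3.16), the oracle's posterior probabilities for pairwise comparisons are recovered as well.

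We have not optimized the exponent $1/12$ or quantified the dependence of the constants on $\eta$. The bounds therefore say little at the sample sizes of current studies. The procedure also searches over all monotone models. The smallest sufficient $n$, and whether the same guarantee is attainable in polynomial time, are not settled here.

# Appendix A

## A.1 Proofs of Lemmas 3.6.1 and 3.6.2

*Proof of Lemma 3.6.1.* The inequality $\bar\Delta_j\le\Delta_j$ is data processing.

Let $N=\lceil\sqrt m\rceil$. Let $\phi_j^l$ be the average of $\phi_j(\cdot\mid\theta)$ over the $l$-th of $N$ equal intervals of $\theta$. The *rounded model* has densities $\phi_j^{\lceil N\theta\rceil}$. It is monotone, and each list has the same marginal law as before.

*Binning the rounded model.* Fix a list. Let $\widetilde\phi_j^l$ be obtained by drawing a bin from $\phi_j^l$ and then redrawing the score from the marginal law within that bin. Put $\epsilon_l=\|\phi_j^l-\widetilde\phi_j^l\|_1$.

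The function $x\mapsto\mathbb P(\lceil N\theta\rceil\ge l\mid X^j=x)$ is nondecreasing with values in $[0,1]$. Each bin has probability $1/m$, so this function differs from its bin averages by at most $1/m$ in mean. Taking differences in $l$ and summing,
$$\frac1N\sum_l\epsilon_l\le\frac{2N}m. \tag{A.1}$$
Redrawing does not use $\theta$. So in the rounded model, binning increases the Bayes risk of a one- or two-gene problem with loss in $[0,4]$ by at most $CJN/m$.

*The bound for $\mu$.* Consider estimating $s$ with squared loss. The Bayes risk is $1-\mathbb E\mu^2$, so binning increases it by exactly $\mathbb E(\mu-\bar\mu)^2$.

In any monotone model, the posterior of $\theta$ increases stochastically with the scores. The Bayes rule is therefore nonincreasing in $X$ and nondecreasing in $X'$, and we extend it monotonically off the support.

Take any rule with this monotonicity and values in $[-1,1]$, and suppose that $\theta'-\theta>2/N$. By stochastic ordering, its conditional loss at $(\theta,\theta')$ in the original model is at most its loss at $(\theta+1/N,\theta'-1/N)$ in the rounded model. The same holds with the two models exchanged, and symmetrically when $\theta>\theta'$. The omitted pairs have probability at most $4/N$.

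Thus rounding changes the Bayes risk by at most $16/N$, with or without binning. Altogether,
$$\mathbb E(\mu-\bar\mu)^2\le C/N+CJN/m\le CJ/\sqrt m .$$

*The bound for $e(U)$.* The Bayes classifier is nondecreasing. The same argument applies with one gene, shifting $\theta$ by $1/N$ toward $1-d$.

*The bound for $H$.* We have
$$1-\Delta(P,Q)=\min_{|f|\le1}\tfrac12\big[P(1+f)^2+Q(1-f)^2\big].$$
The minimizer $(q-p)/(q+p)$ is nondecreasing when $q/p$ is. In that case $\Delta$ cannot decrease if $P$ is moved stochastically down and $Q$ stochastically up. The formula also shows that $\Delta$ is 2-Lipschitz in $\ell_1$ in each argument.

Let $\theta<\theta'$ lie in $(2/N,1-2/N)$, in intervals $l\le l'$. Then
$$\Delta_j(\theta,\theta')\le\Delta(\phi_j^{l-1},\phi_j^{l'+1})\le\bar\Delta_j(\theta-2/N,\theta'+2/N)+2\epsilon_{l-1}+2\epsilon_{l'+1}.$$
The second inequality uses that the bin is sufficient for the laws $\widetilde\phi_j^l$. Integrating and using (A.1) gives $\mathbb E(\Delta_j-\bar\Delta_j)\le C/N+CN/m$. Now sum over $j$. ∎

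*Proof of Lemma 3.6.2.* We may assume that $n$ exceeds an absolute constant. Let $N=\lceil n^{4/9}\rceil$.

A binned model is described by at most $Jm$ conditional distribution function values, each monotone in $\theta$. Freeze them on $N$ equal intervals and round them down to multiples of $1/N$. This changes $Q$ by at most $4Jm/N$ in $\ell_1$. So there is a finite family $\mathcal N$ of laws, with $\log|\mathcal N|\le CJn^{7/9}\log n$, that approximates every binned law within $CJn^{-1/9}$.

Let $F_j$ be the marginal distribution function of list $j$, and let $\widehat F_j$ be its empirical version from the $n-2$ genes. Assign a score $x$ to bin $\max(1,\lceil m\widehat F_j(x)\rceil)$. This uses only ranks. Let $\nu$ be the empirical law of the assigned bins of the $n-2$ genes. Define $\widehat Q$ by applying Theorem A.2.2 to $\nu$ and $\mathcal N$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_j\|\widehat F_j-F_j\|_\infty\le u:=C\sqrt{\log n/n}$ except with probability $CJ/n$. On this event, a gene receives a wrong bin only if some $F_j(X^j)$ is within $u$ of a multiple of $1/m$. That has probability at most $CJmu\le CJn^{-1/6}\sqrt{\log n}$, which proves the claim about the held-out genes.

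Apply Hoeffding's inequality to the fraction of such genes, and to the true bins on each of the at most $|\mathcal N|^2$ sets in Theorem A.2.2. Except with probability $CJ/n$,
$$\|\widehat Q-Q\|_1\le C\Big(Jn^{-1/9}+Jmu+\sqrt{\log(n|\mathcal N|)/n}\Big)\le CJn^{-1/9}\sqrt{\log n}.$$
For large $n$ this is at most $Jn^{-1/12}$. ∎

## A.2 Two Classical Results

**Theorem A.2.1 (Weighted polynomial approximation).** *If $F$ is bounded and continuous on $\mathbb R$ and $\kappa>0$, there is a polynomial $p$ with $|p(x)-F(x)|\le\kappa e^{|x|}$ for all $x$.*

This is a classical case of Bernstein's approximation problem, and we recall the proof. Suppose that a finite signed measure $\nu$ annihilates every function $x^ke^{-|x|}$. The Fourier transform of $e^{-|x|}\nu$ is analytic in a strip around the real axis, and all its derivatives vanish at zero. Hence $\nu=0$. By the Hahn–Banach theorem, the functions $p(x)e^{-|x|}$ are dense in $C_0(\mathbb R)$.

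**Theorem A.2.2 (Yatracos; see [6, Chapter 6]).** *Let $\mathcal N$ be a finite family of laws on a finite set. Let $\mathcal A$ consist of the sets $\{x:P(x)>P'(x)\}$ with $P,P'\in\mathcal N$. For a law $\nu$, let $\widehat Q\in\mathcal N$ minimize $\max_{A\in\mathcal A}|\widehat Q(A)-\nu(A)|$. Then, for every law $Q$,*
$$\|\widehat Q-Q\|_1\le3\min_{P\in\mathcal N}\|P-Q\|_1+4\max_{A\in\mathcal A}|\nu(A)-Q(A)| .$$
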